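# Distributed Nonparametric Regression under Communication Constraints at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a Sobolev function from white noise observations held by $m$ machines, each with sample size $n$ and a budget of $b$ bits. The order of the minimax expected loss in this problem is known. We determine the order of the smallest loss that can be guaranteed with probability $1-\delta$, for all $n,m,b$ and all $\delta\le e^{-4}$. A further regime appears, in which the squared error is of order $(\log(1/\delta)/(mnb))^{2\alpha/(2\alpha+1)}$ for smoothness $\alpha$. When the confidence requirement dominates and $\log(1/\delta)=o(mb)$, we also find the exact asymptotic constant. The lower bounds allow unlimited interaction and are attained in one round. Neither interaction nor variable-length messages alone improves the rate. Together they improve it polynomially, and we determine that rate as well.

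## 1 Introduction

A bound on the expected loss of an estimator says little about how rarely a large error occurs. When Gaussian data are held in one place, concentration of measure fills this gap: confidence $1-\delta$ adds only a term of order $\log(1/\delta)$ divided by the sample size. The situation is different when the data must first be compressed. A small change in the noise can alter a short message completely, so reliability itself uses up bits.

Minimax theory under bit constraints has been developed for parametric models by Zhang et al. (2013), Braverman et al. (2016) and Barnes, Han and Özgür (2020), among others. Our starting point is the nonparametric problem of Zhu and Lafferty (2018a), in which machine $j$ observes
$$dY_j(x)=f(x)\,dx+n^{-1/2}\,dW_j(x),\qquad 0\le x\le1,\quad j=1,\dots,m,$$
and $f$ lies in a Sobolev ball of order $\alpha$. Their main theorem bounds the expected squared error from below by a multiple of
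$$\rho_0=(mb)^{-2\alpha}+(mnb)^{-\frac{\alpha}{\alpha+1}}+(mn)^{-\frac{2\alpha}{2\alpha+1}},$$
and their protocol attains this up to logarithms. The three terms define their insufficient, intermediate and sufficient regimes. Szabó and van Zanten (2020) obtained similar rates independently. Cai and Wei (2022) removed the logarithms, for Besov balls and budgets imposed in expectation. For one machine, exact constants are given by Zhu and Lafferty (2018b).

These results concern expected loss. The dependence on $\delta$ has been studied without communication constraints by Korostelev (1996), Devroye et al. (2016), and Ma, Verchand and Samworth (2024), whose minimax quantile is the criterion used here. Lau and Scarlett (2026) study confidence guarantees for a scalar mean estimated from one-bit messages. We know of no earlier determination of the minimax quantile for distributed function estimation.

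We obtain this quantile for all values of the parameters. Write $t=\log(1/\delta)$. The intermediate regime, for example, splits into three parts as $t$ grows.

- For $t\lesssim(mnb)^{1/(2\alpha+2)}$, confidence is free, and the squared error has order $(mnb)^{-\alpha/(\alpha+1)}$.
- For $(mnb)^{1/(2\alpha+2)}\ll t\ll mn/b^{2\alpha}$, it has order $(t/(mnb))^{2\alpha/(2\alpha+1)}$. If also $t=o(mb)$ and $\alpha\ge1/2$, then with $mb$ bits in total and an ellipsoid of radius $c$, it is asymptotic to
$$\big((2\alpha+1)c^2\big)^{\frac1{2\alpha+1}}\Big(\frac{\log_2(1/\delta)}{mnb}\Big)^{\frac{2\alpha}{2\alpha+1}}.\tag{1.1}$$
- For $mn/b^{2\alpha}\lesssim t\lesssim mn$, it has the centralized order $t/(mn)$.

The lower bound compares the protocol with a run on independent inputs that have the correct marginal law at each machine but share no signal. The comparison uses the transportation argument of Talagrand (1996), in the information-constrained form developed by Bai, Wu and Özgür (2023) for the relay channel. It is related to the reverse hypercontractivity method of Liu, van Handel and Verdú (2020).

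Section 2 defines the protocols. Section 3 states the results and proves the lower bounds. Section 4 gives matching protocols and closes with open questions. Proofs of most lemmas are in the appendix.

## 2 Problem formulation

Following Zhu and Lafferty (2018a), we work with Fourier coefficients. Machine $j$ observes $X_j=(X_{ij})_{i\ge1}$, where
$$X_{ij}=\theta_i+n^{-1/2}Z_{ij},\qquad \theta\in\Theta=\Big\{\theta:\sum_i i^{2\alpha}\theta_i^2\le c^2\Big\},$$
and the $Z_{ij}$ are independent standard normal variables. Here $n\ge1$, the numbers $m,b$ are positive integers, and $B=mb$.

The machines may use private randomness and a public seed. In a *blackboard protocol* they write bits that everyone can read. The seed and the earlier bits determine who writes next and when to stop. In a *one-round protocol*, each machine sends a word from a prefix-free set without seeing the other messages. We write $W$ for the transcript together with the seed. The estimate $\hat\theta$ is a function of $W$. We consider five classes.

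| Class | Communication | Budget |
|---|---|---|
| $\Gamma_{\rm ind}$ | one round | $b$ bits per machine |
| $\Gamma_{\rm sum}$ | one round | fixed lengths with sum at most $B$ |
| $\Gamma^{e}_{\rm sum}$ | one round | expected total at most $B$ for each $\theta\in\Theta$ |
| $\Gamma_{\rm bb}$ | blackboard | at most $B$ bits on every input |
| $\Gamma^{e}_{\rm bb}$ | blackboard | expected total at most $B$ for each $\theta\in\Theta$ |

The first class is contained in all the others, and the last contains all the others. The *minimax quantile* is
$$R_t(\Gamma)=\inf\Big\{x:\ \text{some protocol in }\Gamma\text{ has }\sup_{\theta\in\Theta}P_\theta(\|\hat\theta-\theta\|^2>x)\le e^{-t}\Big\}.$$

Given the seed, the probability of a transcript $w$ factors as
$$P(w\mid X_1,\dots,X_m)=\prod_j f_{j,w}(X_j),\qquad 0\le f_{j,w}\le1.\tag{2.1}$$
Independent inputs therefore remain independent given $W$. They also satisfy
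$$\sum_jI(X_j;W)\le I(X_1,\dots,X_m;W)\le(\log2)\,\mathbb E[\text{length of the transcript}].\tag{2.2}$$

We use three standard facts.

**(F1)** $\Theta$ can be covered by at most $\exp(C\varepsilon^{-1/\alpha})$ balls of radius $\varepsilon$, with $C=C(\alpha,c)$.

**(F2)** Say that $\xi\in\mathbb R^d$ has *proxy* $v$ if $\mathbb Ee^{\langle\lambda,\xi\rangle}\le e^{v\|\lambda\|^2/2}$ for all $\lambda$. Then $\|\xi\|\le\sqrt v(\sqrt d+\sqrt{2x})$ with probability at least $1-e^{-x}$ (Hsu, Kakade and Zhang, 2012). A centered 1-Lipschitz function has proxy $1$ under the standard Gaussian law, and proxy $1/(N-1)$ under the uniform law on the unit sphere of $\mathbb R^{N+1}$. A uniform unit vector in $\mathbb R^N$ has proxy $1/N$.

**(F3)** The operator norm of a $p\times d$ standard Gaussian matrix exceeds $\sqrt p+\sqrt d+x$ with probability at most $e^{-x^2/2}$.

## 3 Lower bounds for distributed estimation

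We state both theorems in two-sided form. Their upper bounds are proved in Section 4.

**Theorem 3.1.** *Let $\alpha,c>0$. The following hold for all $n,m,b$ and $t\ge4$, with constants depending only on $\alpha$ and $c$.*

1. *For $\Gamma=\Gamma_{\rm ind},\Gamma_{\rm sum},\Gamma^e_{\rm sum}$ or $\Gamma_{\rm bb}$,*
$$R_t(\Gamma)\asymp1\wedge\Big[\rho_0+\Big(\frac t{mnb}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac t{mn}\Big].$$
2. *With both interaction and an expected budget,*
$$R_t(\Gamma^e_{\rm bb})\asymp1\wedge\Big[\rho_0+\min\Big\{\Big(\frac t{mnb}\Big)^{\frac{2\alpha}{2\alpha+1}},\Big(\frac t{mn^2}\Big)^{\frac{2\alpha}{4\alpha+1}}\Big\}+\frac t{mn}\Big].$$

For the exact constant, define
$$F(\tau)=-\frac12\int_0^1\log\big(1-\tau(1-x^{2\alpha})\big)dx,\qquad V=\min_{0<\tau\le1}\Big\{c^2\Big(\frac{F(\tau)}{b\log2}\Big)^{2\alpha}+\frac{2t}{mn\tau}\Big\}.$$
Since $F(\tau)\asymp\tau$, we have $V\asymp(t/(mnb))^{2\alpha/(2\alpha+1)}+t/(mn)$.

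**Theorem 3.2.** *Fix $\alpha\ge1/2$ and $c>0$. Let $(n,m,b,t)$ vary so that $V\to0$, $V/\rho_0\to\infty$ and $t/(mb)\to0$. Then*
$$R_t(\Gamma_{\rm sum})\sim R_t(\Gamma_{\rm bb})\sim V.$$
*If also $b\to\infty$, then $R_t(\Gamma_{\rm ind})\sim V$.*

*Remark 3.1.* The minimax expected loss is at least $e^{-4}R_4$. Thus the case $t=4$ of Theorem 3.1 contains the main theorem of Zhu and Lafferty (2018a). The rate in that case is known; the dependence on $t$ is new.

*Remark 3.2.* The usual way to raise confidence is to split the machines into about $t$ groups and take a median of the group estimates. This gives $(t/(mnb))^{\alpha/(\alpha+1)}$, which Theorem 3.1 improves polynomially. The theorem also shows that the sub-Gaussian bound $\rho_0+t/(mn)$ is unattainable in general.

*Remark 3.3.* If $tb^{2\alpha}/(mn)\to0$, the minimizing $\tau$ tends to zero. Then $F(\tau)\sim\alpha\tau/(2\alpha+1)$, and $V$ is asymptotic to (1.1). If $tb^{2\alpha}/(mn)\to\infty$, then $V\sim2t/(mn)$.

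*Remark 3.4.* Take $\alpha=b=1$ and $m=t=n$. The rate is $n^{-2/3}$ in part 1 of Theorem 3.1 and $n^{-4/5}$ in part 2. At fixed confidence, all five classes have the same rate.

### 3.1 Proof of the lower bounds

The term $\rho_0$ comes from the following lemma. It is essentially known, and the proof in the appendix follows the Fisher information argument of Barnes, Han and Özgür (2020).

**Lemma 3.1.** *There is $c'=c'(\alpha,c)>0$ such that every protocol in $\Gamma^e_{\rm bb}$ has*
$$\sup_{\theta\in\Theta} P_\theta(\|\hat\theta-\theta\|^2>c'\rho_0)\ge1/48>e^{-4}.$$

For the other terms we change the measure. In the rest of this section, multiply the data by $\sqrt n$. Let $\pi$ be the prior under which $\sqrt n\theta_i\sim N(0,s_i)$ independently for $i\le d$, and $\theta_i=0$ for $i>d$. The observations beyond $d$ are pure noise, and we absorb them into the private randomness.

Let $Q$ be the law of the protocol when all its inputs are independent, with $X_{ij}\sim N(0,v_i)$. Put
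$$K=\int \mathrm{KL}(Q^W\,\|\,P_\theta^W)\,\pi(d\theta).$$
Under $\pi\otimes Q$, the estimate is independent of $\theta$. By Anderson's inequality, the event $\{\theta\in\Theta,\ \|\hat\theta-\theta\|^2>x\}$ then has probability at least
$$q=\pi(\|\theta\|^2>x)-\pi(\Theta^c).$$
Data processing for the indicator of this event gives, whenever $q>0$,
$$\sup_{\theta\in\Theta}P_\theta(\|\hat\theta-\theta\|^2>x)\ge\exp\Big(-\frac{K+\log2}{q}\Big).\tag{3.1}$$
If all $v_i=1$, then $Q=P_0$, and data processing also gives
$$K\le\frac m2\sum_is_i.\tag{3.2}$$

The next lemma brings in the budget. Write $h$ for differential entropy under $Q$, and set
$$\ell_{ij}(w)=h(X_{ij})-h(X_{ij}\mid X_{1j},\dots,X_{i-1,j},W=w),$$
$$a_{ij}=\mathbb E_Qe^{-\ell_{ij}(W)},\qquad y_{ij}=s_i(1-a_{ij}^2).$$

**Lemma 3.2.** *For any blackboard protocol, $a_{ij}\le1$, and the following hold.*

1. *If $v_i=1+s_i$ for all $i$, then $K\le\sum_{i,j}\big[y_{ij}-\frac12\log(1+y_{ij})\big]$.*
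2. *If $v_i=1$ and $s_i\le1/2$ for all $i$, then $K\le\frac12\sum_{i,j}(y_{ij}+s_i^2)$.*

Put $\bar\ell_{ij}=\mathbb E_Q\ell_{ij}(W)$. Jensen's inequality, the chain rule and (2.2) give
$$y_{ij}\le s_i(1-e^{-2\bar\ell_{ij}}),\qquad\sum_{i,j}\bar\ell_{ij}\le(\log2)\,\mathbb E_Q[\text{length}].\tag{3.3}$$

**Lemma 3.3.** *Let $s_i=s=nc^2d^{-2\alpha-1}/8$ for $i\le d$. For $\Gamma_{\rm bb}$ and $\Gamma^e_{\rm sum}$, the choice $v_i=1+s$ gives $K\le6sB$. For $\Gamma^e_{\rm bb}$, the choice $v_i=1$ gives $K\le sB+mds^2$.*

**Lower bounds in Theorem 3.1.** For $t\le12$, every term is $O(\rho_0)$ and Lemma 3.1 suffices. Let $t>12$, and take $s_i=s\le nc^2d^{-2\alpha-1}/8$. The Chebyshev and Paley–Zygmund inequalities give
$$\pi(\Theta^c)\le P(\chi_d^2>8d)\le\frac1{24d},\qquad P(\chi_d^2>d/4)\ge\frac3{16}.\tag{3.4}$$
Hence $q\ge1/8$ for $x=ds/(4n)$. By (3.1), $K\le t/16$ implies $R_t\ge ds/(4n)$. We use this three times, with $C$ a large constant.

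1. Take $d=1$ and $s=\min\{nc^2/8,\ t/(16m)\}$. By (3.2), $R_t\gtrsim1\wedge t/(mn)$ for every class.
2. For $\Gamma_{\rm bb}$ and $\Gamma^e_{\rm sum}$, use Lemma 3.3 with $d=\lceil C(nB/t)^{1/(2\alpha+1)}\rceil$. Then $K\le t/16$, so $R_t\gtrsim d^{-2\alpha}$.
3. For $\Gamma^e_{\rm bb}$, use Lemma 3.3 with $d=\lceil C\max\{(nB/t)^{1/(2\alpha+1)},(mn^2/t)^{1/(4\alpha+1)}\}\rceil$. Again $R_t\gtrsim d^{-2\alpha}$.

Together with Lemma 3.1, these are the claimed bounds. ∎

**Lower bound in Theorem 3.2.** Write $\beta=b\log2$ and $w(x)=1-\tau(1-x^{2\alpha})$. Differentiation and integration by parts give, respectively,
$$2F'(\tau)=\int_0^1\frac{1-x^{2\alpha}}{w(x)}dx,\qquad\frac{F(\tau)}{\alpha\tau}=\int_0^1\frac{x^{2\alpha}}{w(x)}dx.\tag{3.5}$$
For $\alpha\ge1/2$, the function $\tau^2F^{2\alpha-1}F'$ increases from $0$ to $\infty$ on $(0,1)$. The minimizer in $V$ is therefore the unique solution of
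$$\alpha c^2\tau^2F(\tau)^{2\alpha-1}F'(\tau)=t\beta^{2\alpha}/(mn).\tag{3.6}$$
From now on $\tau$ is this solution and $d=\beta/F(\tau)\asymp b/\tau$. Then
$$V=c^2d^{-2\alpha}+\frac{2t}{mn\tau},\qquad c^2d^{-2\alpha}=\frac{tF(\tau)}{\alpha mn\tau^2F'(\tau)}.\tag{3.7}$$

The hypotheses imply
$$d\to\infty,\qquad V^{-1/(2\alpha)}=o(t).\tag{3.8}$$
The first statement follows from $V\to0$. For the second, note that $t\asymp\min\{mnV,\ nBV^{1+1/(2\alpha)}\}$ and use $V/\rho_0\to\infty$. By passing to subsequences, we may assume that $\tau\to\tau_0\in[0,1]$. Fix a small $\eta>0$.

*Case $\tau_0<1$.* For integers $i\le d$, put
$$w_i=w(i/d),\qquad s_i=\frac{(1-\eta)\lambda}{w_i},\qquad\lambda=\frac{t}{md\tau F'(\tau)},\qquad v_i=1+s_i.$$
The $s_i$ are all of order $t/B$, which tends to zero. By (3.5) and (3.7),
$$\frac1n\sum_is_i\sim(1-\eta)V,\qquad\frac1n\sum_ii^{2\alpha}s_i\sim(1-\eta)c^2.$$
Chebyshev's inequality now shows that $q\to1$ for $x=(1-2\eta)V$.

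By concavity, $1-e^{-2\ell}\le1-w_i+w_i(2\ell+\log w_i)$ for every $\ell$. Also $y-\frac12\log(1+y)\sim y/2$ as $y\to0$. For a protocol in $\Gamma_{\rm bb}$, Lemma 3.2 and (3.3) therefore give
$$\begin{aligned}K&\le(1-\eta+o(1))\,\lambda m\Big[\sum_i\Big(\frac{1-w_i}{2w_i}+\frac{\log w_i}2\Big)+\beta\Big]\\&=(1-\eta+o(1))\,\lambda m\big[d\tau F'(\tau)-dF(\tau)+\beta+O(\tau)\big]=(1-\eta+o(1))\,t.\end{aligned}$$
Since $t\to\infty$, (3.1) gives $R_t\ge(1-2\eta)V$ eventually.

*Case $\tau_0=1$.* By (3.6), $t\beta^{2\alpha}/(mn)\to\infty$, so $V\sim2t/(mn)$. Use a fixed large number $D$ of coordinates, with $s_i=2(1-\eta)t/(mD)$ and $v_i=1$. Then $K\le(1-\eta)t$ by (3.2), and $\pi(\Theta^c)\to0$. For $D$ large, $q\ge1-\eta/2$ eventually at $x=(1-2\eta)V$. Again $R_t\ge(1-2\eta)V$. ∎

## 4 Achievability

### 4.1 High-level idea

To reach error $r$, it is enough to estimate $d\asymp r^{-1/\alpha}$ coefficients. In the basic protocol, each bit is a periodic function of one linear measurement, as in the universal quantizer of Boufounos (2012). Periodicity removes the need to know the size of each coefficient. The center decodes by pairwise tests on a net, following Le Cam and Birgé (see Birgé, 2006). When $b\le d$, each bit contributes about $nr^2/d$ to the error exponent. Solving $t\asymp Bnr^2/d$ gives the new rate.

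With interaction and an expected budget, the machines can check a first estimate and send more only if the check fails. This is the confirmation idea of Yamamoto and Itoh (1979). The check is a one-bit chi-squared test of the kind used by Szabó, Vuursteen and van Zanten (2022).

For the exact constant we use spherical codes, whose error acts like additional Gaussian noise (Sakrison, 1968; Kipnis and Reeves, 2021). Since $t$ is much larger than the effective dimension, this noise behaves like a worst-case perturbation of bounded norm. The appropriate shrinkage weights are then those of optimal recovery (Melkman and Micchelli, 1979).

### 4.2 Algorithm

We begin with the basic protocol.

**Lemma 4.1.** *There are absolute constants $\eta_0,c_0\in(0,1)$ with the following property. Suppose that $T\subset\mathbb R^d$ is covered by $e^H$ balls of radius $\eta_0r$, and put $u=nr^2\min\{m,B/d\}$. If $H+d\le c_0\min\{B,u\}$, then some one-round protocol with $b$ bits per machine has*
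$$\sup_{\theta\in T}P_\theta(\|\hat\theta-\theta\|>2r)\le e^{-c_0u}.$$

*Proof.* Let $A$ be a large absolute constant, and put
$$\sigma^2=\frac{A^2\max\{1,b/d\}}n,\qquad\omega=\min\Big\{\frac{\sqrt d}r,\frac1{16\sigma}\Big\},\qquad a=\frac{\omega r}{\sqrt d}\le1.$$
Note that $r^2/(d\sigma^2)=u/(A^2B)$.

*Design.* For $l\le B$, draw $g_l\sim N(0,I_d/d)$ and a uniform phase $\phi_l$, all independently. Give $b$ indices to each machine, and let $\psi_l(x)=\cos(\omega\langle g_l,x\rangle+\phi_l)$.

Consider each pair of covering centers at distance greater than $r$, in a fixed order $(z,z')$. If $a=1$, call $l$ *good* for the pair when $\psi_l(z)\ge1/2$ and $\psi_l(z')\le-1/2$. If $a<1$, call it good when $\psi_l(z)-\psi_l(z')\ge a/2$.

The variable $\omega\langle g_l,z-z'\rangle$ is centered normal with standard deviation at least $a$. Its distance from $2\pi\mathbb Z$ is therefore at least $\pi a/2$ with probability bounded below. On that event, the phase makes $l$ good with probability at least $1/12$. So each index is good with probability at least an absolute constant $p>0$.

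By Chernoff's bound and (F3), the following two statements hold except with probability $e^{2H-pB/8}+e^{-B/2}$:

- every pair has a set $L$ of at least $pB/2$ good indices;
- the matrix with rows $g_l$ has norm at most $3\sqrt{B/d}$.

For $A$ large, (F3) and independence also show that, with probability at least $e^{-pm/32}\ge e^{-pB/32}$, every machine's submatrix has norm at most $\sigma\sqrt n$. For $c_0$ small, this exceeds the preceding failure probability, because $H\le c_0B$ and $B\ge1/c_0$. Fix a design with all three properties.

*Messages.* By adding private Gaussian noise to its projections, each machine obtains $\langle g_l,\theta\rangle+\sigma\zeta_l$ with independent standard normal $\zeta_l$. It computes $\cos(\omega\langle g_l,\theta\rangle+\omega\sigma\zeta_l+\phi_l)$. If $a=1$, it sends the sign of this number. If $a<1$, it sends a random sign with this mean.

*Decoding.* To test $z$ against $z'$, the center sums the signs over $L$. It chooses $z$ if the sum exceeds a threshold, and $z'$ otherwise. The threshold is $0$ if $a=1$, and is $\frac12e^{-\omega^2\sigma^2/2}\sum_{l\in L}(\psi_l(z)+\psi_l(z'))$ if $a<1$. The output is any covering center that wins all its tests, or zero if there is none.

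*Error probability.* Let $z^*$ be a covering center within $\eta_0r$ of $\theta$. If $z^*$ wins all its tests, the output is within $r$ of $z^*$, and hence within $2r$ of $\theta$. For any one of these tests and $\eta_0$ small,
$$\sum_{l\in L}\omega|\langle g_l,\theta-z^*\rangle|\le3\eta_0a\sqrt{|L|B}\le a|L|/16.\tag{4.1}$$

If $a<1$, the mean of the test sum lies on the correct side of the threshold by at least $e^{-1/2}\cdot3a|L|/16$. Since $a^2=u/(256A^2B)$, Hoeffding's inequality bounds the error probability by $e^{-c_1u}$, with $c_1>0$ absolute.

If $a=1$, at most $|L|/4$ terms of (4.1) exceed $1/4$. An error therefore requires at least $|L|/4$ indices with $\omega\sigma|\zeta_l|\ge1/4$. This has probability at most
$$2^{|L|}e^{-|L|/(128\omega^2\sigma^2)}\le e^{-|L|/(256\omega^2\sigma^2)}\le e^{-c_1u}.$$
A union bound gives $e^{H-c_1u}\le e^{-c_0u}$ once $c_0\le c_1/2$. ∎

Three more components are needed.

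**Lemma 4.2.** *Suppose that the machines hold independent $\chi_d^2(\lambda)$ variables with common noncentrality $\lambda$. For every $\lambda_0>0$, one bit per machine suffices to test $\lambda\le\lambda_0$ against $\lambda\ge100\lambda_0$, with both error probabilities at most $\exp(-c_2m\min\{\lambda_0,\lambda_0^2/d\})$. The constant $c_2>0$ is absolute.*

**Lemma 4.3.** *Suppose that machine $j$ observes $\mu+Z_j\in\mathbb R^N$, where $\|\mu\|^2=o(N)$ uniformly over the parameter set. Let $k\to\infty$ with $k=O(N)$. With $k$ bits per machine, a one-round protocol produces $Y=\gamma\mu+\xi$, where*

- *$\xi$ has proxy $(1+o(1))/(m(1-4^{-k/N}))$;*
- *$\gamma$ is a random scalar, and for each fixed $\varepsilon>0$ there is $c_\varepsilon>0$ such that eventually $P(|\gamma-1|>\varepsilon)\le2e^{-c_\varepsilon mk}$.*

**Lemma 4.4.** *Let $\mu=\sqrt n(\theta_1,\dots,\theta_N)$ with $\theta\in\Theta$, and let $0<\eta<1$. With $C(n/N)^{1/(2\alpha)}+N\log_2(C/\eta)$ bits per machine, a one-round protocol produces $Y=\mu+e+\xi$, where $\|e\|\le \exp(-N/2)$ and $\xi$ has proxy $(1+\eta^2)/m$.*

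The first two algorithms take a radius $r\le c$. They work on the first $d=\lceil(c/r)^{1/\alpha}\rceil$ coordinates and estimate the others by zero.

**Algorithm 1 (one round).** Apply Lemma 4.1 to the projection of $\Theta$ on these coordinates.

**Algorithm 2 (expected budget).** By adding and subtracting private Gaussian noise, each machine makes two independent copies $X_j',X_j''$ of its observation, each with sample size $n/2$.

1. Run Algorithm 1 on the $X_j'$ with $\lfloor b/2\rfloor$ bits per machine, obtaining $\tilde\theta$. If $t\le d$, output $\tilde\theta$ and stop.
2. Apply Lemma 4.2 to the statistics $\frac n2\|X_j''-\tilde\theta\|^2$, with $\lambda_0=2nr^2$. If the test accepts $\lambda\le\lambda_0$, output $\tilde\theta$.
3. Otherwise run Algorithm 1 on the $X_j'$ with $A_1d$ bits per machine, and output its estimate. Here $A_1=A_1(\alpha,c)$ is a large integer.

**Algorithm 3 (exact constant).** Take $\tau,d,\tau_0$ from the proof of Theorem 3.2 in Section 3.1. Fix a small $\eta>0$ and put $N=\lfloor\eta d\rfloor$. Divide the outputs of Lemmas 4.3 and 4.4 by $\sqrt n$, so that each $Y_i$ below estimates $\theta_i$.

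1. If $\tau_0>0$, obtain $Y_1,\dots,Y_N$ from Lemma 4.4. If $\tau_0=0$, obtain them from Lemma 4.1, with $r=\eta^{1/4}\sqrt V$ and $\lfloor\eta^{1/4}b\rfloor$ bits per machine.
2. If $\tau_0=1$, choose $N_1$ with $V^{-1/(2\alpha)}\ll N_1\ll\min\{b,t\}$, which is possible by (3.6)–(3.8). Output $Y_1,\dots,Y_{N_1}$ followed by zeros, and stop.
3. Otherwise cut $\{N+1,\dots,\lfloor d\rfloor\}$ into $\lceil1/\eta\rceil$ consecutive bands of nearly equal size. On a band of size $N'$ with first index $i_0$, put $g_i=1-(i_0/d)^{2\alpha}$. Apply Lemma 4.3 to the band with $k=\lceil-\frac{N'}2\log_2(1-\tau g_i)\rceil$. Use independent randomness for different bands.
4. Put $g_i=1$ for $i\le N$ and $g_i=0$ for $i>d$. Output $\hat\theta_i=g_iY_i$ for $i\le d$, and zero for $i>d$.

### 4.3 Analysis

**Theorem 3.1, part 1.** Let $r^2$ be a large constant $C_1$ times the bracketed rate. If $r>c$, the zero estimate suffices. Otherwise use Algorithm 1.

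The omitted coordinates contribute at most $r^2$ to the loss. By (F1),
$$H+d\lesssim r^{-1/\alpha},\qquad u\asymp\min\{mnr^2,\ nBr^{2+1/\alpha}\},$$
with constants independent of $C_1$. For $C_1$ large, the three terms of $\rho_0$ ensure that $H+d\le c_0\min\{B,u\}$. The two terms involving $t$ ensure that $c_0u\ge t$. The loss is therefore at most $5r^2$ with probability at least $1-e^{-t}$. ∎

**Theorem 3.1, part 2.** In view of part 1, it is enough to attain a multiple of
$$r^2=C_1\big[\rho_0+(t/(mn^2))^{2\alpha/(4\alpha+1)}+t/(mn)\big],$$
and we may again assume that $r\le c$. Choose $A_1$ so that $H+d\le c_0A_1d$.

We may also assume that $b\ge b_0:=2A_1+2$. Indeed, if $B<b_0$, then $\rho_0\gtrsim1$. Otherwise we can divide the budget among $\min\{m,\lfloor B/b_0\rfloor\}$ machines, which changes the rate only by a constant factor.

Use Algorithm 2, and measure distances in the first $d$ coordinates. For $C_1$ large, step 1 has error greater than $2r$ with probability at most $e^{-d}$. This settles the case $t\le d$.

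Let $t>d$. Given $\tilde\theta$, the statistics in step 2 are independent noncentral chi-squared variables with $\lambda=\frac n2\|\theta-\tilde\theta\|^2$. The exponent in Lemma 4.2 has order $\min\{mnr^2,mn^2r^{4+1/\alpha}\}$, so both test errors are at most $e^{-2t}$ for $C_1$ large. The protocol of step 3 has $u=mnr^2/2$, so its unconditional error probability is also at most $e^{-2t}$. The output is thus within $20r$ of $\theta$ except with probability $2e^{-2t}\le e^{-t}$.

Step 3 is reached with probability at most $2e^{-d}$. The expected length is therefore at most $m(b/2+1+2A_1de^{-d})\le mb$. ∎

**Theorem 3.2.** If $b$ is bounded along a subsequence, then $\tau\asymp b/d\to0$. Under the sum constraint, we may replace $(m,b)$ by $(\lfloor B/b'\rfloor,b')$, with $b'\to\infty$ slowly enough that the hypotheses persist and $\tau$ still tends to zero. By Remark 3.3, this leaves $V$ asymptotically unchanged. So it suffices to analyze Algorithm 3 when $b\to\infty$. Constants below may depend on $\tau_0$.

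*The first block.* If $\tau_0>0$, then $d\asymp b$, and (3.6) gives $n\lesssim tb^{2\alpha}/m=o(b^{2\alpha+1})$. Step 1 therefore uses $O(\eta\log(1/\eta))b+o(b)$ bits per machine. Its bias is $o(\sqrt V)$, because $V\ge c^2d^{-2\alpha}$.

If $\tau_0=1$, it follows from (F2) that, with probability at least $1-e^{-t}$, the loss is at most
$$c^2N_1^{-2\alpha}+(1+\eta^2+o(1))\frac{2t}{mn}=(1+\eta^2+o(1))V.$$
This finishes that case. From now on let $\tau_0<1$. By (3.7) and (3.8),
$$V\asymp d^{-2\alpha},\qquad nVB/d\asymp t,\qquad d=o(t).\tag{4.2}$$

If $\tau_0=0$, then in step 1 we have $H+N=O_\eta(d)=o(t)$. Since $b/d\to0$, (4.2) gives $u\asymp\eta^{-1/4}t$. As $t=o(B)$, Lemma 4.1 applies. For $\eta$ small, the error in the first block is at most $2\eta^{1/4}\sqrt V$ except with probability $e^{-2t}$.

*The bands.* Comparing a Riemann sum with $dF(\tau)=b\log2$ shows that the bands use at most $(1+O(\eta)+o(1))b$ bits per machine. On each band, $k\asymp_\eta b$ and $k=O(N')$. Moreover, by (4.2),
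$$\|\mu\|^2\le nc^2N^{-2\alpha}=O_\eta(dt/B)=o(N').$$
So Lemma 4.3 applies. Since $t=o(B)$, for every fixed $\varepsilon>0$ all the factors $\gamma$ lie within $\varepsilon$ of $1$, except with probability $o(e^{-t})$. The part of $\theta$ in the bands has norm $O_\eta(\sqrt V)$. Taking $\varepsilon$ small in terms of $\eta$, we obtain on the coordinates $i\le d$
$$Y=\theta+\xi+e,\qquad\|e\|\le3\eta^{1/4}\sqrt V\ \text{ except with probability }o(e^{-t}).$$
Here $\xi$ is zero on the first block if $\tau_0=0$. The blocks are independent, so $(\sqrt{g_i}\,\xi_i)_{i\le d}$ eventually has proxy $(1+\eta)/(mn\tau)$.

*The loss.* By convexity, $(g_i\xi_i-(1-g_i)\theta_i)^2\le g_i\xi_i^2+(1-g_i)\theta_i^2$. Also $1-g_i\le(i/d)^{2\alpha}$ for every $i$. Thus, by (F2), with probability at least $1-e^{-t}$,
$$\|\hat\theta-\theta\|\le\Big[c^2d^{-2\alpha}+\frac{(1+\eta)(\sqrt d+\sqrt{2t+2})^2}{mn\tau}\Big]^{1/2}+3\eta^{1/4}\sqrt V.$$
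Since $d=o(t)$, the right side is $(1+O(\eta^{1/4}))\sqrt V$.

The protocol uses $(1+O(\eta^{1/4}))b$ bits per machine. To meet the budget, run it with $b$ replaced by $\lfloor(1-\varepsilon')b\rfloor$, and take $\eta$ small in terms of $\varepsilon'$. This multiplies $V$ by at most $(1-\varepsilon')^{-2\alpha}+o(1)$. Letting $\varepsilon'\to0$ completes the proof. ∎

Several questions remain. Theorem 3.2 does not give the constant when $V\lesssim\rho_0$, when $t\gtrsim mb$, or when every machine is limited to a bounded number of bits. In those cases we have proved only the order. Our protocols also depend on $t$, and it would be useful to know which tail curves a single protocol can attain at all confidence levels simultaneously.

## Appendix A: Proof of lemmas

### A.1 Proof of Lemma 3.1

Let $\theta$ be uniform on $[-a,a]^d\subset\Theta$, where $a=cd^{-\alpha-1/2}$. We may assume that $\hat\theta$ lies in this cube.

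The score of $W$ is $S=\sqrt n\sum_j\mathbb E_\theta[Z_j\mid W]\in\mathbb R^d$. Its summands are orthogonal in $L^2$, since the $Z_j$ are centered, independent, and conditionally independent given $W$. The squared norm of the mean of a law is at most twice its divergence from the standard Gaussian. Hence, by (2.2),
$$\mathbb E_\theta\|S\|^2\le2n\sum_jI(Z_j;W)\le2nB.$$
Also $\mathbb E_\theta\|S\|^2\le mnd$. Integration by parts gives
$$\mathbb E\langle\theta,\hat\theta\rangle=\sum_i\mathbb E\Big[\frac{a^2-\theta_i^2}2\,\hat\theta_iS_i\Big]\le\frac{a^3}2\sqrt{d\min\{2nB,mnd\}}.$$
Since $\theta$ has proxy $a^2$ and $I(\theta;W)\le B$, the Donsker–Varadhan inequality also gives $\mathbb E\langle\theta,\hat\theta\rangle\le a^2\sqrt{2dB}$.

Take $d=\lceil C\min\{B,(nB)^{1/(2\alpha+2)},(mn)^{1/(2\alpha+1)}\}\rceil$ with $C$ large. Then $\mathbb E\langle\theta,\hat\theta\rangle\le da^2/12$, so the expected loss is at least $da^2/3-da^2/6=da^2/6$. The loss never exceeds $4da^2$, so it exceeds $da^2/12\asymp\rho_0$ with probability at least $1/48$. ∎

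### A.2 Proof of Lemma 3.2

Let $\varphi$ denote the standard Gaussian density and $\varphi_v$ the density of $N(0,\operatorname{diag}(v_i))$.

We first recall a one-dimensional inequality. Let $X$ have density $p$, finite variance and finite entropy. Write $X=T(G)$ with $T$ increasing and $G$ standard normal. Then $T'(G)=\varphi(G)/p(X)$ almost surely. Integration by parts and Jensen's inequality give
$$\mathbb E[XG]=\int\varphi\,dT\ge\mathbb ET'(G)\ge e^{h(X)-h(G)}.\tag{A.1}$$

Fix the seed, a transcript $w$ of positive $Q$-probability, and a machine $j$. Put $f=f_{j,w}$ and $q_j=\int f\varphi_v$. Given $w$, the input of machine $j$ has density $f\varphi_v/q_j$. Generate a vector $X$ with this density from $G\sim N(0,I_d)$ by successive conditional quantile transforms. Applying (A.1) given the earlier coordinates, and then Jensen's inequality, we get
$$\mathbb E[X_iG_i]\ge\sqrt{v_i}\,e^{-\ell_{ij}(w)}.$$
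Averaging over $W$ and using the Cauchy–Schwarz inequality shows that $a_{ij}\le1$.

Choose $\varrho_i\in[0,1)$, depending on $j$ but not on $w$. With $G'$ an independent copy of $G$, put
$$\mu_i=\sqrt{s_i}\Big(\varrho_iG_i+\sqrt{1-\varrho_i^2}\,G_i'\Big).$$
For every $w$, the vector $\mu/\sqrt n$ has law $\pi$. Moreover,
$$I(X;\mu)\le I(G;\mu)=-\frac12\sum_i\log(1-\varrho_i^2),\qquad\mathbb E[X_i\mu_i]\ge\varrho_i\sqrt{s_iv_i}\,e^{-\ell_{ij}(w)}.$$

Let $p(x\mid\mu)$ be the conditional density of $X$. By Jensen's inequality,
$$\log\int f(x)\varphi(x-\mu)\,dx\ge\mathbb E\Big[\log\frac{f(X)\varphi(X-\mu)}{p(X\mid\mu)}\ \Big|\ \mu\Big].$$
Since the marginal density of $X$ is $f\varphi_v/q_j$, it follows that
$$\mathbb E\log\frac{q_j}{\int f(x)\varphi(x-\mu)\,dx}\le I(X;\mu)+\mathbb E\log\frac{\varphi_v(X)}{\varphi(X-\mu)}.\tag{A.2}$$

The left side involves only the marginal law of $\mu$, so each machine may use its own coupling. By (2.1), summing the left side over $j$ and averaging over $W\sim Q$ gives $K$. After this averaging, $X_i$ has second moment $v_i$. Expanding the Gaussian densities in (A.2), we obtain
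$$K\le\sum_{i,j}\Big[-\frac12\log(1-\varrho_{ij}^2)-\varrho_{ij}a_{ij}\sqrt{s_iv_i}+\frac{v_i+s_i-1-\log v_i}2\Big].$$

Take $\varrho_{ij}=a_{ij}\sqrt{s_i/v_i}$. If $v_i=1+s_i$, the summand equals $y_{ij}-\frac12\log(1+y_{ij})$. If $v_i=1$ and $s_i\le1/2$, it is at most $(y_{ij}+s_i^2)/2$, because $-\log(1-x)\le x+x^2$ on $[0,1/2]$. ∎

### A.3 Proof of Lemma 3.3

For $\Gamma_{\rm bb}$, Lemma 3.2 and (3.3) give $K\le\sum_{i,j} y_{ij}\le2sB$.

For $\Gamma^e_{\rm bb}$, we have $Q=P_0$, so the budget holds under $Q$. If $s\le1/2$, use part 2 of Lemma 3.2 and (3.3). If $s>1/2$, then (3.2) gives $K\le mds/2\le mds^2$.

For $\Gamma^e_{\rm sum}$, the budget need not hold under $Q$, so we truncate. Represent the input of machine $j$ under $Q$ as $\sqrt n\theta^{(j)}+Z_j$, with independent $\theta^{(j)}\sim\pi$. Let $E_j=\{\theta^{(j)}\in\Theta\}$. By (3.4), $p:=Q(E_j^c)\le1/(24d)$. Let $b_j$ be the expected length of message $j$ given $E_j$. Each message depends on one input only, so $\sum_jb_j\le B$.

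Put $\ell_j=\sum_i\ell_{ij}$. By convexity of the exponential,
$$\sum_i(1-a_{ij}^2)\le2d\,\mathbb E_Q\big[1-e^{-\ell_j(W)/d}\big]\le2\,\mathbb E_Q\min\{\ell_j(W),d\}.$$
Let $q_j$ be the $Q$-probability of the message sent by machine $j$, given the seed. The conditional density of $X_j$ is at most $\varphi_v/q_j$, so
$$\ell_j(W)\le\log(1/q_j)+U_j,\qquad U_j=\tfrac12\big(d-\mathbb E_Q[\|X_j\|^2\mid W]/(1+s)\big).$$
Here $U_j$ is centered, with variance at most $d/2$.

The probability $q_j$ is at least $1-p$ times the corresponding probability given $E_j$. The entropy of a prefix-free message is at most its expected length. Hence $\mathbb E_Q[\log(1/q_j)\mid E_j]\le b_j+1$. Splitting according to $E_j$ gives
$$\mathbb E_Q\min\{\ell_j,d\}\le b_j+1+\sqrt{dp/2}+dp\le b_j+2.$$
Therefore $K\le2s(B+2m)\le6sB$. ∎

### A.4 Proof of Lemma 4.2

The law of $T\sim\chi_d^2(\lambda)$ is stochastically increasing in $\lambda$. Our tests are monotone, so it suffices to consider $\lambda=\lambda_0$ and $\lambda=100\lambda_0$.

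Suppose first that $\lambda_0\ge\sqrt d$. Each of the events
$$T\ge d+\lambda+2\sqrt{(d+2\lambda)x}+2x,\qquad T\le d+\lambda-2\sqrt{(d+2\lambda)x}$$
has probability at most $e^{-x}$ (Birgé, 2001, Lemma 8.1). Take $x=4\min\{\lambda_0,\lambda_0^2/d\}\ge4$. The bit $\mathbf 1\{T>d+20\lambda_0\}$ is then wrong with probability at most $e^{-x}$ under either hypothesis. A majority vote errs with probability at most $2^me^{-mx/2}\le e^{-mx/4}$.

Suppose now that $\lambda_0<\sqrt d$. Each machine reports whether $T$ exceeds a private threshold, uniform on $J=[d-A\sqrt d,d+A\sqrt d]$. Let $p(\lambda)$ be the probability that it does. The Poisson mixture representation shows that $\partial_\lambda P(T>x)$ is the density of $\chi^2_{d+2}(\lambda)$ at $x$. For a large absolute constant $A$, Chebyshev's inequality gives
$$p'(\lambda)=\frac{P(\chi^2_{d+2}(\lambda)\in J)}{2A\sqrt d}\ge\frac1{4A\sqrt d}\qquad(\lambda\le100\sqrt d).$$
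Thus $p(100\lambda_0)-p(\lambda_0)\gtrsim\lambda_0/\sqrt d$. Compare the average of the bits with the midpoint of these two values, and apply Hoeffding's inequality. ∎

### A.5 Proof of Lemma 4.3

*The codebook.* Put $\kappa_0=(1-4^{-k/N})^{1/2}$, so that $N\kappa_0^2\asymp k$. A coordinate of a uniform unit vector $U\in\mathbb R^{N+1}$ has density of order $\sqrt N(1-x^2)^{(N-2)/2}$. For fixed $\varepsilon>0$, it lies in $[(1-\varepsilon)\kappa_0,\kappa_0]$ with probability $\gtrsim\varepsilon\sqrt k\,2^{-k}$.

For $2^k$ independent uniform unit vectors $z_l$, it follows that $\max_l\langle U,z_l\rangle\ge(1-\varepsilon)\kappa_0$ with probability tending to one. The negative part of this maximum has mean at most $N^{-1/2}=o(\kappa_0)$. So some fixed codebook satisfies
$$\bar\kappa:=\mathbb E\max_l\langle U,z_l\rangle\ge(1-o(1))\kappa_0.$$

*The protocol.* Let $\Pi$ be the projection onto the centered ball of radius $\sqrt N$ in $\mathbb R^N$. Machine $j$ computes $p_j=\Pi(\mu+Z_j)$ and the unit vector
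$$x_j=N^{-1/2}\Big(p_j,\sqrt{N-\|p_j\|^2}\Big)\in\mathbb R^{N+1}.$$
The seed gives each machine an independent Haar rotation of the codebook. The machine sends the index of the rotated codeword nearest to $x_j$. Let $y_j$ be $\sqrt N$ times the first $N$ coordinates of that codeword. The center outputs $Y=\sum_jy_j/(m\bar\kappa)$.

*The noise.* By rotation invariance, the selected codeword is $\kappa_jx_j+\sqrt{1-\kappa_j^2}\,U_j$. Here $\kappa_j$ is independent of $x_j$ and has the law of $\max_l\langle U,z_l\rangle$. Given both, $U_j$ is uniform on the unit sphere of $x_j^\perp$. By (F2), conditionally on $\kappa_j$, the vector $y_j-\kappa_j\mathbb Ep_j$ has proxy $\kappa_j^2+(1-\kappa_j^2)=1$.

By symmetry, $\mathbb Ep_j=\gamma_0\mu$ for a scalar $\gamma_0$, which we take to be $1$ if $\mu=0$. Thus $Y=\gamma\mu+\xi$, where $\gamma=\gamma_0\sum_j\kappa_j/(m\bar\kappa)$ and $\xi$ has proxy $1/(m\bar\kappa^2)$.

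*The factor $\gamma$.* For $\nu=\mu/\|\mu\|$,
$$\gamma_0=\int_0^1\mathbb E\langle\nu,D\Pi(s\mu+Z)\nu\rangle\,ds,$$
and for almost every $x$,
$$\min\Big\{1,\frac{\sqrt N}{\|x\|}\Big\}\Big(1-\frac{\langle\nu,x\rangle^2}{\|x\|^2}\Big)\le\langle\nu,D\Pi(x)\nu\rangle\le1.$$
At $x=s\mu+Z$, the left side tends to one in probability, uniformly in $s$ and $\mu$. So $\gamma_0\to1$.

Finally, $\kappa_j-\bar\kappa$ has proxy $1/(N-1)$ by (F2). Hence $\sum_j\kappa_j/(m\bar\kappa)$ differs from $1$ by more than $\varepsilon$ with probability at most $2\exp(-\varepsilon^2m(N-1)\bar\kappa^2/2)$. Since $N\bar\kappa^2\gtrsim k$, the claim follows. ∎

### A.6 Proof of Lemma 4.4

Let $T$ be the set of possible values of $\mu$, and let $T'$ be its closed $2\sqrt N$-neighborhood. Both sets are convex. Machine $j$ projects $\mu+Z_j$ onto $T'$. It then rounds each coordinate, independently and without bias, to a neighboring point of $\eta\mathbb Z$, and sends the resulting grid point. The center averages these points.

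The bias has norm at most $\mathbb E(\|Z_j\|-2\sqrt N)_+\le \exp(-N/2)$. The projection is 1-Lipschitz, and the rounding error has conditional proxy $\eta^2/4$. So the centered average has proxy $(1+\eta^2)/m$.

By (F1), $T$ is covered by $\exp(C(n/N)^{1/(2\alpha)})$ balls of radius $\sqrt N$. Every possible message lies within $4\sqrt N$ of one of their centers. By comparing volumes, a ball of that radius contains at most $(C/\eta)^N$ grid points. This gives the stated message length. ∎
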